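# Support Recovery of Mixture NPMLEs Under Deletion of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NPMLE of a finite Gaussian or Poisson mixture has a diverging number of atoms. We ask how many observations must be deleted before it has the true number $K$. For Gaussian mixtures on the line, deleting the $k=o(n)$ smallest and $k$ largest observations gives exactly $K$ atoms with high probability if and only if $k\gg\sqrt{n/\log n}$, or $k\gg\sqrt n/\log n$ when $K=1$. No deletion rule improves these orders, and we find the limit law of the minimal number of deletions. In every fixed dimension this number is $n^{1/2+o_{\mathbb P}(1)}$, but trimming can fail in the plane. For Poisson mixtures, the threshold is $\sqrt n\log\log n/\log n$.

**Contents**

1. Introduction
2. Likelihood Geometry and Gradient Tools
3. Gaussian Support Recovery
4. Deletion in Every Dimension
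5. Poisson Mixture Analogue

## 1 Introduction

A mixture density $p_G=\int f_a\,dG(a)$ has one component for each atom of $G$. The nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz [KW56] fits $G$ with no penalty and no prescribed number of atoms. Its output is discrete, so it is tempting to read off the number of components from it. The recent paper [Ano26] shows that this fails. Under a fixed finite Gaussian mixture in $\mathbb R^d$, the NPMLE has at least $c(\log n)^{d/2}/\log\log n$ atoms, and the Poisson count also diverges.

We ask how many observations are responsible. Suppose that the true mixing distribution has $K$ atoms, and define

$$\Delta_n=\min\{|R|:\text{ some NPMLE of }(X_i)_{i\notin R}\text{ has at most }K\text{ atoms}\}.$$

We show that $\Delta_n$ is roughly $\sqrt n$, and that on the line it suffices to delete the extremes. For example, delete $\lceil\sqrt n\rceil$ observations from each end of the sample and compute the ordinary Gaussian NPMLE, with no correction for truncation. Under every finite mixture, the result has exactly $K$ atoms with probability tending to one.

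One expects trimming to remove spurious atoms from the tails. It also removes those between the true components and prevents each true component from splitting. This second effect comes from a sign property of one-dimensional mixtures, which fails in the plane.

### Preliminaries and notation

The Gaussian kernel is $f_a=\phi_d(\cdot-a)$, $a\in\mathbb R^d$. The Poisson kernel is $f_a(x)=e^{-a}a^x/x!$, $a\ge0$. The observations are i.i.d. with law $P$ and density $p_0=p_{G_0}$, where $G_0=\sum_{j=1}^K\pi_j\delta_{\mu_j}$ is fixed, with distinct atoms and positive weights. In one dimension we take $\mu_1<\dots<\mu_K$. In the Poisson model we assume $\mu_1>0$. We write $P_a$ for the law with density $f_a$, and $Ph=\int h\,dP$.

"With high probability" means with probability tending to one. Constants $c,C$ may depend on $G_0$, $d$ and any other fixed parameters. We put $x^\pm=\max\{\pm x,0\}$. Deleting $R$ *recovers the order* if every NPMLE of the retained sample has exactly $K$ atoms. Set

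$$\mathcal C=\operatorname{conv}\{\mu_1,\dots,\mu_K\},\qquad Q(a)=\prod_{j=1}^K|a-\mu_j|^2,\qquad q_a=f_a/p_0 .$$

The functions $q_{\mu_j}$ and the coordinates of $\nabla_aq_a|_{a=\mu_j}$ form a basis of a space $\mathcal T\subset L^2(P)$, which contains the constants. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and define

$$e_a=q_a-\Pi q_a,\qquad Z_n(a)=\frac1{\sqrt n}\sum_{i=1}^ne_a(X_i).$$

Let $Z$ be the smooth centered Gaussian process with covariance $P[e_ae_b]$. Both $Z_n$ and $Z$ vanish, together with their gradients, at every $\mu_j$.

### Gaussian location mixtures

First let $d=1$, and put

$$b_n=\sqrt{n/\log n}\quad(K\ge2),\qquad b_n=\sqrt n/\log n\quad(K=1).$$

For $K\ge2$ and $a\in\mathcal C$, let $v_\pm(a)=\lim_{x\to\pm\infty}e_a(x)/|x|$. Call a pair $(t_-,t_+)\in[0,\infty)^2$ *admissible* for a function $z$ if

$$z\le t_-v_-+t_+v_+\ \text{ on }\mathcal C\quad(K\ge2),\qquad z''(\mu_1)\le t_-+t_+\quad(K=1).$$

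Let $\Lambda$ be the least value of $t_-+t_+$ over pairs admissible for $Z$. Let $T$ be the least $t$ for which $(t,t)$ is admissible for $Z$. We will see that both are finite and that $T\le\Lambda\le2T$.

**Theorem 1.1.** *Consider the Gaussian model with $d=1$, and let $k=o(n)$.*

*(i) Deleting the $k$ smallest and $k$ largest observations recovers the order with high probability if and only if $k/b_n\to\infty$. If $k/b_n\to t\in(0,\infty)$, the probability of recovery tends to $\mathbb P\{T\le t\}\in(0,1)$.*

*(ii) $\Delta_n/b_n$ converges in distribution to $\Lambda$.*

Part (ii) covers all deletion rules, including those that know $G_0$. To see where the scale comes from, take $K\ge2$. To first order, the best $K$-atomic fit can be improved by an atom at $a$ when $Z_n(a)>0$. Deleting an extreme observation lowers $Z_n(a)$ by about $v_\pm(a)\sqrt{\log n/n}$. The key fact is that $v_\pm\ge cQ$ on all of $\mathcal C$, so one deletion lowers all these values at once.

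Trimming a fixed fraction gives a deterministic statement.

**Theorem 1.2.** *Fix $K$, $M<\infty$ and $\alpha\in(0,1/2)$. There is $\epsilon>0$ with the following property. Suppose the empirical distribution function of $x_1,\dots,x_n\in\mathbb R$ is uniformly within $\epsilon$ of the distribution function of a Gaussian mixture $p_{G_0}$, where $G_0$ has at most $K$ atoms, all in $[-M,M]$. After the $\lfloor\alpha n\rfloor$ smallest and $\lfloor\alpha n\rfloor$ largest points are deleted, the NPMLE has at most $K$ atoms.*

*For a fixed $G_0$ with $K$ atoms, it has exactly $K$ if $\alpha\le\alpha_0(G_0)$ and $\epsilon\le\epsilon_0(G_0,\alpha)$.*

By the Dvoretzky–Kiefer–Wolfowitz inequality, the probability of overfitting is then at most $2e^{-2n\epsilon^2}$. The conclusion also survives slight misspecification of the kernel and arbitrary corruption of a small fixed fraction of the data.

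In every dimension, the size of $\Delta_n$ is governed by

$$\Gamma=\inf\{\operatorname{dist}(a,\mathcal C):Z(a)>0\}.$$

**Theorem 1.3.** *Consider the Gaussian model with any fixed $d\ge1$.*

*(i) We have $\Delta_n=O_{\mathbb P}(\sqrt n)$. Moreover, $\Gamma<\infty$ almost surely, and*

$$\frac{\log(\sqrt n/\Delta_n)}{\sqrt{\log n}}\to\Gamma\quad\text{in distribution}.$$

*(ii) For every $\delta\in(0,1/2)$ there is $c>0$ such that, with high probability, every NPMLE of every sample obtained by deleting at most $n^{1/2-\delta}$ observations has at least $c(\log n)^{d/2}/\log\log n$ atoms.*

Thus the lower bound of [Ano26] keeps its full order under $n^{1/2-\delta}$ adversarial deletions, whereas $O_{\mathbb P}(\sqrt n)$ deletions remove every spurious atom. The deletion rule behind part (i) uses $G_0$. The next result shows that trimming cannot replace it, and that the order $\sqrt n$ cannot be improved in general.

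**Theorem 1.4.** *For every $d\ge2$ there is a Gaussian mixture with $K=6$ such that $\liminf_n\mathbb P\{\Delta_n>t\sqrt n\}>0$ for every $t<\infty$.*

*For $d=2$ there is also $M<\infty$ with the following property. For any $k=o(n)$, with probability at least $1/2-o(1)$, no deletion of at most $k$ observations lying outside $B(0,M)$ recovers the order.*

### Poisson mixtures

A Poisson sample has only one tail to trim. For $a\in[0,\mu_K]$ let $v(a)=\lim_{x\to\infty}e_a(x)/x$, and put

$$b_n^{\rm Pois}=\frac{2\sqrt n\log\log n}{\log n},\qquad T^{\rm Pois}=\min\{t\ge0:Z\le tv\text{ on }[0,\mu_K]\}.$$

**Theorem 1.5.** *Consider the Poisson model, and let $k=o(n)$. Deleting the $k$ largest observations recovers the order with high probability if and only if $k/b_n^{\rm Pois}\to\infty$. If $k/b_n^{\rm Pois}\to t\in(0,\infty)$, the probability of recovery tends to $\mathbb P\{T^{\rm Pois}\le t\}\in(0,1)$. Moreover, $\Delta_n/b_n^{\rm Pois}$ converges in distribution to $T^{\rm Pois}$.*

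Here trimming is asymptotically optimal among all deletion rules, including the constant.

### Related literature and order estimation

Polyanskiy and Wu [PW20] proved that the one-dimensional Gaussian NPMLE has $O_{\mathbb P}(\log n)$ atoms for subgaussian data. The closest work to ours is [Ano26]. Besides proving divergence, it shows that divergence survives a small variance mismatch, and it announces companion results on collapsing the fit to one atom by inflating the variance. We use two of its propositions, and only for Theorem 1.3(ii).

With the means restricted to a known compact set, Zhang and Volgushev [ZV26] obtain parametric rates under finite mixtures. Han, Shen and Wu [HSW26] show that the NPMLE restricted to a cube then has $O_{\mathbb P}(1)$ atoms. Jiang [Jia26] obtains polylogarithmic support by randomly reweighting the observations. These results do not identify $K$. Theorems 1.1 and 1.5 do, without restricting the means.

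Consistent estimators of $K$ are available from penalized likelihood [Ker00, GvH13], penalized convex programs [DGMM21], and spectral thresholding [GN26]. We make no claim of greater power than these. Our subject is the atom count of the unpenalized likelihood maximizer. Trimmed likelihoods have been used to fit finite mixtures robustly [NFDN07], and [BGM20] studies how many deletions overturn a statistical conclusion. The stability in Theorem 1.2 contrasts with the divergence of the posterior number of components under misspecification [CCB21].

Several of our tools are established ones. The gradient characterization is Lindsay's [Lin83]. Total positivity [Kar68] was applied to mixture gradient functions by Lindsay and Roeder [LR92, LR93]. The consistency argument below is in the spirit of [Pfa88]. Proving exact support recovery through a nondegenerate dual function is standard in sparse deconvolution [DP15].

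## 2 Likelihood Geometry and Gradient Tools

The results of this section apply to both kernels. They reduce recovery to the sign of one function, expand that function on compact sets, and control it outside them.

For a deleted set $R$ with complement $S$, write $F_R=n^{-1}\sum_{i\in R}\delta_{X_i}$, and define $F_S$ likewise. Thus $F_n=F_R+F_S$ is the empirical measure.

### 2.1 Optimality and Zero Counting

For finite measures $F\ne0$ and $G$, with total masses $|F|$ and $|G|$, define the gradient function

$$D_{F,G}(a)=F[f_a/p_G]-1.$$

Say that $G$ *fits* $F$ if $D_{F,G}\le0$ everywhere and $|G|\le|F|$. Since $\int D_{F,G}\,dG=|F|-|G|$, a fit satisfies $|G|=|F|$, and its gradient function vanishes $G$-almost everywhere.

By [Lin83], the fits of $F_S$ are exactly the NPMLEs of the retained sample, multiplied by $|S|/n$. They agree in their fitted values at the retained points, so they share one gradient function. In the Gaussian model, projection onto the convex hull of the retained points strictly increases this function outside that hull. Hence all atoms lie in the hull.

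**Lemma 2.1.** *Suppose $F^{(m)}\to F\ne0$ weakly and $G^{(m)}$ fits $F^{(m)}$. Every subsequence of $G^{(m)}$ has a further subsequence converging weakly to a fit of $F$. The only fit of $P$ is $G_0$.*

*Proof.* Pass to a vague limit $G$. Then $|G|\le|F|$, and $p_{G^{(m)}}\to p_G$ locally uniformly. For $\epsilon>0$ and continuous, compactly supported $0\le\chi\le1$,

$$F\Big[\frac{\chi f_a}{p_G+\epsilon}\Big]=\lim_mF^{(m)}\Big[\frac{\chi f_a}{p_{G^{(m)}}+\epsilon}\Big]\le1.$$

Monotone convergence shows that $G$ fits $F$. In particular no mass is lost, so the convergence is weak.

If $G$ fits $P$, integrating $D_{P,G}\le0$ against $G_0$ gives $\int p_0^2/p_G\le1$. This forces $p_G=p_0$, and hence $G=G_0$. ∎

We also need Laguerre's form of Descartes' rule of signs.

**Lemma 2.2.** *Let $\sigma$ be a nonzero signed measure on $\mathbb R$ with all exponential moments. Suppose $\mathbb R$ is partitioned into $m+1$ intervals, singletons allowed, on each of which $\sigma$ is nonnegative or nonpositive. Then $\widehat\sigma(t)=\int e^{tx}d\sigma(x)$ has at most $m$ real zeros, counted with multiplicity.*

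*Proof.* The claim is clear if $m=0$ or if $\sigma$ is a point mass. Otherwise, after merging intervals, assume that the first two have opposite signs and common endpoint $x_0$. The nonzero measure $(x-x_0)\sigma$ satisfies the hypothesis with $m-1$. Its transform is $e^{x_0t}(e^{-x_0t}\widehat\sigma(t))'$, so induction and Rolle's theorem finish the proof. ∎

Applying the lemma to $e^{-x^2/2}\sigma$ gives the same bound for $\phi_1*\sigma$. We will also use that a nonzero function $\sum_{j\le K}(c_j+c_j'x)e^{\lambda_jx}$, with distinct real $\lambda_j$, has at most $2K-1$ real zeros [PS76, Part V, Problem 75].

### 2.2 Expansion Around the $K$-Atomic Fit

The next lemma constructs the only possible $K$-atomic NPMLE. Its bounds are uniform over deleted sets, which will let us treat arbitrary deletion rules.

**Lemma 2.3.** *Let $1\le k=o(n)$. With high probability, for every $|R|\le k$ there is a measure $G_R=\sum_{j\le K}w_j\delta_{\theta_j}$ such that $D_R=D_{F_S,G_R}$ and $\nabla D_R$ vanish at each $\theta_j$. Put $\hat p=p_{G_R}$ and $\rho_R=n^{-1/2}+F_R(1+|x|)$. The following hold uniformly in $R$.*

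*(a) We have $|w_j-\pi_j|+|\theta_j-\mu_j|=O_{\mathbb P}(\rho_R)=o_{\mathbb P}(1)$, and $|\log(\hat p/p_0)(x)|\le O_{\mathbb P}(\rho_R)(1+|x|)$.*

*(b) We have $D_R=A_R-B_R$, where $B_R(a)=F_R[f_a/\hat p]\ge0$ and, in $C^3$ on every compact set,*

$$A_R(a)=n^{-1/2}Z_n(a)+F_R\Pi q_a+O_{\mathbb P}\big(\rho_R\sqrt{k/n}\big).\tag{2.1}$$

*(c) If some NPMLE of the retained sample has at most $K$ atoms, then $D_R\le0$. If $D_R<0$ off $\{\theta_1,\dots,\theta_K\}$, then deleting $R$ recovers the order.*

*Proof.* For $\xi=(w_j,\theta_j)_j$ near the true value $\xi_0$, let

$$p_\xi=\sum_jw_jf_{\theta_j},\qquad \ell(\xi)=F_S\log p_\xi-\sum_jw_j.$$

The critical points of $\ell$ are the parameters whose gradient function vanishes, with its gradient, at every $\theta_j$. The coordinates of $\mathbf s=\nabla_\xi\log p_\xi|_{\xi_0}$ form a basis of $\mathcal T$, so $I=P[\mathbf s\mathbf s^\top]$ is positive definite.

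Derivatives of $\log p_\xi$ of order $m\ge1$ are bounded by $C_m(1+|x|)^m$. Cauchy–Schwarz gives $F_R(1+|x|)^2\le C\sqrt{k/n}$ for all $R$, with high probability. In particular $\rho_R\le C\sqrt{k/n}$. Also $F_n(1+|x|)^3\le C$ with high probability. Consequently

$$\nabla\ell(\xi_0)=(F_S-P)\mathbf s=O_{\mathbb P}(\rho_R),\qquad \|\nabla^2\ell(\xi)+I\|\le O_{\mathbb P}(\sqrt{k/n})+C|\xi-\xi_0|.$$

Thus $\ell$ is strongly concave on a fixed ball around $\xi_0$. It has a unique critical point $\xi_R$ there, and

$$\xi_R-\xi_0=I^{-1}(F_S-P)\mathbf s+O_{\mathbb P}\big(\rho_R\sqrt{k/n}\big).$$

This defines $G_R$ and proves (a).

For (b), we have $A_R(a)=F_n[f_a/\hat p]-1$. The derivatives of $f_a/p_\xi$ of any fixed order in $(a,\xi)$ are locally bounded by $Ce^{C|x|}$. Taylor expansion in $\xi$ therefore gives, up to the stated error,

$$A_R(a)=(F_n-P)q_a-P[q_a\mathbf s]^\top I^{-1}(F_S-P)\mathbf s=(F_n-P)q_a-(F_S-P)\Pi q_a.$$

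Since $Pe_a=0$, this is (2.1).

Finally, $F_n\to P$ weakly almost surely. By Lemma 2.1, the fits of $F_S$ converge to $G_0$ uniformly in $R$. Each therefore has at least $K$ atoms. One with exactly $K$ atoms is a critical point of $\ell$ near $\xi_0$, so it equals $G_R$. Conversely, if $D_R<0$ off the $\theta_j$, then $G_R$ is a fit, and every fit is supported on the $\theta_j$. ∎

For either kernel there is a polynomial $\widetilde Q$ with $P_a\widetilde Q=Q(a)$. It is obtained by replacing monomials with Hermite polynomials or falling factorials. Since $Q$ and $\nabla Q$ vanish at each $\mu_j$,

$$\widetilde Q\perp\mathcal T,\qquad P[\widetilde Qe_a]=Q(a).\tag{2.2}$$

In suprema involving $1/Q$, the points $\mu_j$ are omitted.

**Lemma 2.4.** *Let $E\supset\mathcal C$ be a compact convex parameter set with nonempty interior. Then $Z_n\to Z$ in distribution in $C^3(E)$, and $Z_n/Q\to Z/Q$ in distribution in the supremum norm. For every deterministic continuous $v\ge0$, the variable $\sup_E(Z-v)/Q$ has a positive density on $\mathbb R$.*

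*Proof.* The envelopes $Ce^{C|x|}$ allow the Hilbert space central limit theorem in a Sobolev space of any order on a ball. Sobolev embedding gives the first claim. Taylor's theorem gives $\sup_E|z|/Q\le C\|z\|_{C^2(E)}$ whenever $z$ and $\nabla z$ vanish at the $\mu_j$, which proves the second.

By (2.2), we may write $Z=\zeta Q+Z^\perp$, with $\zeta$ a nondegenerate normal variable independent of $Z^\perp$. Hence $\sup_E(Z-v)/Q$ is the sum of $\zeta$ and an independent finite variable. ∎

The following elementary lemma turns an approximation of $D_R$ into an exact sign.

**Lemma 2.5.** *Let $E$ be compact, with every $\mu_j\in E$ interior to $E$. For $\eta,r>0$ there is $\epsilon>0$ with the following property. Suppose that $\|z\|_{C^3(E)}\le1/\eta$, and that $z\le-\eta Q$ and $D\le z+\epsilon$ on $E$. Suppose also, for each $\mu_j\in E$, that $z(\mu_j)=0$, that $\|D-z\|_{C^2(E\cap B(\mu_j,r))}\le\epsilon$, and that $D$ and $\nabla D$ vanish at some $\theta_j\in B(\mu_j,\epsilon)$. Then $D<0$ on $E$ except at these $\theta_j$.*

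*Proof.* We have $\nabla^2z(\mu_j)\preceq-\eta\nabla^2Q(\mu_j)\prec0$. For small $\epsilon$, the function $D$ is therefore strictly concave on a ball around $\mu_j$ whose radius does not depend on $\epsilon$. On that ball it is negative except at $\theta_j$. Outside these balls $Q$ is bounded away from zero, so $D\le-\eta Q+\epsilon<0$. ∎

### 2.3 Control Outside Compact Sets

Far from $\mathcal C$, the function $q_a$ has a very large variance, and (2.1) is not useful. Once a tail has been deleted, however, a condition at one parameter controls an entire ray.

**Lemma 2.6.** *Let $a_0$ be a parameter and $\omega$ a unit vector, with $a_0>0$ and $\omega=1$ in the Poisson model. Suppose that $\omega\cdot X_i\le U$ and $p_G(X_i)\ge(1-\gamma)p_0(X_i)$ for all $i\in S$, where $0\le\gamma<1$. Put*

$$\kappa=\sup_{J\text{ an interval}}\big|(F_n-P)[q_{a_0}\mathbf 1_{\{\omega\cdot x\in J\}}]\big|.$$

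*If $P_{a_0}\{\omega\cdot X>U\}>\kappa+\gamma$, then $D_{F_S,G}(a_0+t\omega)<0$ for every $t\ge0$. Moreover, $\kappa=O_{\mathbb P}(n^{-1/2})$ uniformly over $\omega$ and bounded $a_0$.*

*Proof.* Let $a=a_0+t\omega$ and $m_a=P_a\{\omega\cdot X>U\}$. The ratio $f_a/f_{a_0}$ equals $g(\omega\cdot x)$ for a positive nondecreasing function $g$. Hence $m_a\ge m_{a_0}$ and $m_a\ge g(U)m_{a_0}$.

The function $g\mathbf 1_{(-\infty,U]}$ is an integral of indicators of intervals, with total weight $g(U)$. Therefore

$$F_Sq_a\le1-m_a+g(U)\kappa\le1-m_a(1-\kappa/m_{a_0})\le1-m_{a_0}+\kappa<1-\gamma .$$

This proves the first claim. The functions defining $\kappa$ form a VC-subgraph class with envelope $Ce^{C|x|}\in L^2(P)$. The second claim is the maximal inequality for such classes [vdVW96, Theorems 2.6.7 and 2.14.1]. ∎

## 3 Gaussian Support Recovery

This section proves Theorems 1.1 and 1.2, so $d=1$ throughout. Proposition 3.2 shows that admissibility is sufficient for trimming to succeed. Proposition 3.3 shows that it is necessary for any deletion rule.

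### 3.1 Scores at Extreme Observations

Write

$$\Pi q_a(x)=\sum_j\{\alpha_j(a)+\beta_j(a)(x-\mu_j)\}q_{\mu_j}(x).$$

As $x\to\infty$, we have $q_{\mu_K}\to1/\pi_K$ and $q_{\mu_j}\to0$ for $j<K$, exponentially fast. The left tail is analogous. With $v_+=-\beta_K/\pi_K$ and $v_-=\beta_1/\pi_1$, it follows that

$$\Pi q_a(x)=-v_-(a)x^--v_+(a)x^++O(1),\tag{3.1}$$

uniformly in $x$, and in $C^3$ on compact sets of $a$. Since $q_a\le C$ for $a\in\mathcal C$, this agrees with the definition of $v_\pm$ in the introduction.

**Lemma 3.1.** *If $K\ge2$, then $v_\pm\ge cQ$ on $\mathcal C$.*

*Proof.* There is a nonzero element $h$ of the dual basis of $\mathcal T$ such that $\beta_K(a)=P[hq_a]=(\phi_1*h)(a)$. The function $hp_0/\phi_1$ has the form $\sum_j(c_j+c_j'x)e^{\mu_jx}$, so $h$ has at most $2K-1$ zeros. By Lemma 2.2, so does $\beta_K$, counting multiplicity.

Since $\Pi$ fixes $\mathcal T$, we have $\beta_K(\mu_j)=0$ and $\beta_K'(\mu_j)=\mathbf 1_{\{j=K\}}$ for all $j$. This already accounts for $2K-1$ zeros. Hence

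$$\frac{\beta_K(a)}{(a-\mu_K)\prod_{j<K}(a-\mu_j)^2}$$

extends to a continuous positive function on $\mathbb R$. The bound for $v_+$ follows, and reflection gives the bound for $v_-$. ∎

We next record the size of the extreme observations. Suppose $k\to\infty$ and $k=o(n)$, and put $\tau=k/n$ and $u=\sqrt{2\log(1/\tau)}$. For fixed $y>0$ we have $P\{\pm X>yu\}=\tau^{y^2+o(1)}$. Binomial concentration and Markov's inequality give, for each $\eta\in(0,1)$,

$$\frac{|\{i:\pm X_i>(1-\eta)u\}|}{k}\to\infty\ \text{ in probability},\qquad \sum_iX_i^2\mathbf 1_{\{|X_i|>(1+\eta)u\}}=o_{\mathbb P}(k).\tag{3.2}$$

Thus, for $p=1,2$ and uniformly over $|R|\le Ck$,

$$\sum_{i\in R}|X_i|^p\le|R|u^p+o_{\mathbb P}(ku^p).\tag{3.3}$$

Equality holds in (3.3) when $R$ consists of the largest, or of the smallest, observations.

For the proof of Theorem 1.1, put $m=1$ if $K\ge2$ and $m=2$ if $K=1$. When $k\asymp b_n$, we have $u^m\sim\sqrt n/b_n$. Since $\tau u^m$ is increasing for small $\tau$,

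$$k/b_n\to t\in(0,\infty]\quad\Longrightarrow\quad ku^m/\sqrt n\to t.\tag{3.4}$$

### 3.2 Recovery by Trimming

**Proposition 3.2.** *Let $b_n\lesssim k=o(n)$ and $k_\pm\asymp k$, with $k_\pm=k$ if $K=1$. Put $t_{\pm,n}=k_\pm u^m/\sqrt n$, and fix $\eta\in(0,1)$. With high probability, if $(1-\eta)(t_{-,n},t_{+,n})$ is admissible for $Z_n$, then deleting the $k_-$ smallest and $k_+$ largest observations recovers the order.*

*Proof.* We verify the condition in Lemma 2.3(c), dropping the subscript $R$. By (3.3) and (3.4), $n^{-1/2}\lesssim\tau u^m$ and $\rho=O_{\mathbb P}(\tau u^m)$. In particular,

$$\theta_j=\mu_j+o_{\mathbb P}(1/u),\qquad \hat p/p_0=1+O_{\mathbb P}(\tau u^3)=1+o_{\mathbb P}(1)\ \text{ on }[-2u,2u].$$

By (3.2), with high probability all retained points lie in $[-2u,2u]$. All deleted points satisfy $|x|\ge(1-o_{\mathbb P}(1))u$, and all but $o_{\mathbb P}(k)$ of them satisfy $|x|\le2u$.

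On $[\mu_1-1,\mu_K+1]$, the $C^3$ norms of $A$ and $n^{-1/2}Z_n$ are $O_{\mathbb P}(\tau u^m)$. It suffices to work on the event that they are at most $M\tau u^m$, for an arbitrary fixed $M$.

*Step 1: far from the true atoms.* Choose $U$ with $P\{X>U\}=k_+/(2n)$. Then $U\sim u$, and with high probability every observation above $U$ is deleted. For $a_0=\mu_K+1$ and $x\ge0$ we have $q_{a_0}(x)\ge ce^x$. Hence

$$P_{a_0}\{X>U\}\ge c\tau e^U\gg\tau u^3.$$

Lemma 2.6 gives $D<0$ on $[\mu_K+1,\infty)$. The same argument applies to $(-\infty,\mu_1-1]$.

*Step 2: near an extreme atom, for $K\ge2$.* Every summand of

$$B''(a)=F_R\big[\{(x-a)^2-1\}f_a/\hat p\big]\tag{3.5}$$

is positive on $[\mu_1-1,\mu_K+1]$. Put $a_1=\mu_K-1/u$. For $a\in[a_1,\mu_K+1]$ and $x\in[u/2,2u]$, we have $f_a(x)/\hat p(x)\ge c$. Thus $B''\ge c\tau u^2$ on this interval, whereas $|A''|\le M\tau u$. It follows that $D''\le-c_1\tau u^2$ there, for some $c_1>0$.

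Since $D(\theta_K)=D'(\theta_K)=0$, we get $D<0$ on $[a_1,\mu_K+1]\setminus\{\theta_K\}$, and $D'(a_1)\ge c_1\tau u/2$. To the left of $a_1$ we still have $D''\le A''\le M\tau u$. Fix $0<\delta<\min\{1,c_1/(2M)\}$ smaller than a third of every gap between true atoms. Then $D'>0$ on $[\mu_K-\delta,a_1]$, so $D<0$ there too. The interval $[\mu_1-1,\mu_1+\delta]$ is treated by reflection.

*Step 3: between the extreme atoms, for $K\ge2$.* Let $E=[\mu_1+\delta,\mu_K-\delta]$. We have $\hat p\ge c(f_{\theta_1}+f_{\theta_K})$, and $E\subset[\theta_1+\delta/2,\theta_K-\delta/2]$. So $f_a/\hat p$ and its first two $a$-derivatives are bounded uniformly in $x$ and $a\in E$. Hence $\|B\|_{C^2(E)}\le C\tau$. By (2.1), (3.1) and the equality case of (3.3),

$$\frac D{\tau u}=z+o_{\mathbb P}(1)\ \text{ in }C^2(E),\qquad z=\frac{Z_n-t_{-,n}v_--t_{+,n}v_+}{\sqrt n\,\tau u}.$$

The function $z$ has bounded $C^3$ norm and vanishes at the $\mu_j$. Admissibility and Lemma 3.1 give $z\le-c\eta Q$. Lemma 2.5 completes the proof for $K\ge2$.

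*Step 4: the case $K=1$.* Take $\mu_1=0$. Then $\Pi q_a=1+ax$ is affine in $a$, so $A''=n^{-1/2}Z_n''+o_{\mathbb P}(\tau u^2)$. Admissibility gives

$$A''(a)\le\{2(1-\eta)+M|a|+o_{\mathbb P}(1)\}\tau u^2,\qquad|a|\le1.$$

In (3.5), keep only the points with $|x|\le2u$, and apply Jensen's inequality to each tail. This yields

$$B''(a)\ge(1-o_{\mathbb P}(1))\,\tau u^2e^{-a^2/2}(e^{au_+}+e^{-au_-}),$$

where $u_\pm=(1+o_{\mathbb P}(1))u$ are the mean absolute values in the two groups. The infimum over $a$ of the last factor tends to $2$. For fixed $\delta>0$, this factor tends to infinity uniformly on $|a|\ge\delta$. Choosing $\delta$ small in terms of $\eta$ and $M$ shows that $D''<0$ on $[-1,1]$. Hence $D<0$ there except at $\theta_1$. ∎

### 3.3 Lower Bound for Arbitrary Deletions

For a deleted set $R$, let $t_\pm(R)=|\{i\in R:\pm X_i>0\}|/b_n$.

**Proposition 3.3.** *Fix $t<\infty$. Uniformly over sets with $|R|\le tb_n$ that leave an NPMLE with at most $K$ atoms,*

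$$Z_n\le t_-(R)v_-+t_+(R)v_++o_{\mathbb P}(1)\ \text{ on }\mathcal C\qquad(K\ge2),$$

$$Z_n''(\mu_1)\le|R|/b_n+o_{\mathbb P}(1)\qquad(K=1).$$

*Proof.* Let $K\ge2$. By (3.3), $\sqrt nF_Rx^\pm\le t_\pm(R)+o_{\mathbb P}(1)$, so $\rho_R=O_{\mathbb P}(n^{-1/2})$. Therefore $\hat p/p_0=1+o_{\mathbb P}(1)$ on the whole sample. Since $q_a\le C$ for $a\in\mathcal C$, we get $B_R\le C|R|/n=o(n^{-1/2})$ there. Equations (2.1) and (3.1), with $v_\pm\ge0$, give

$$\sqrt nD_R\ge Z_n-t_-(R)v_--t_+(R)v_+-o_{\mathbb P}(1)\quad\text{on }\mathcal C.$$

The left side is nonpositive by Lemma 2.3(c).

Now let $K=1$ and $\mu_1=0$. A one-atom NPMLE sits at the retained mean $\bar X=O_{\mathbb P}(n^{-1/2})$. The condition $D_R''(\bar X)\le0$ says that $\sum_{i\in S}(X_i-\bar X)^2\le|S|$. Thus

$$\sqrt nZ_n''(0)=\sum_{i=1}^n(X_i^2-1)\le\sum_{i\in R}X_i^2+O_{\mathbb P}(1),$$

and (3.3) finishes the proof. ∎

*Proof of Theorem 1.1.* Define $T_n$ and $\Lambda_n$ by replacing $Z$ with $Z_n$. For $K\ge2$, Lemma 3.1 shows that they are finite Lipschitz functions of $Z_n/Q$ in the supremum norm. For $K=1$, we have $\Lambda_n=2T_n=Z_n''(\mu_1)^+$. In both cases Lemma 2.4 gives $T_n\to T$ and $\Lambda_n\to\Lambda$ in distribution. Admissibility is preserved when either coordinate increases, so $T\le\Lambda\le2T$.

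Fix $t>0$. We claim that $\mathbb P\{T=t\}=0$ and $0<\mathbb P\{T\le t\}<1$. For $K=1$ this follows from $Z''(\mu_1)\sim\mathcal N(0,2)$. For $K\ge2$, put $v=v_-+v_+$ and $W=\sup_{\mathcal C}(Z-tv)/Q$, so that $\{T\le t\}=\{W\le0\}$. If $W<0$, a convex combination of the bounds $Z\le tv+WQ$ and $Z\le\|Z/Q\|_\infty Q$ gives $T<t$. Lemma 2.4 now proves the claim.

If $k/b_n\to\infty$, then (3.4), tightness of $T_n$ and Proposition 3.2 give recovery with high probability. If $k/b_n\to t$, Proposition 3.2 bounds the lower limit of the recovery probability below by $\mathbb P\{T<t\}$. The functions for which $(t,t)$ is admissible form a closed set. So Proposition 3.3 and the portmanteau theorem bound the upper limit by $\mathbb P\{T\le t\}$.

The functions with an admissible pair of sum at most $t$ also form a closed set. Hence

$$\limsup_n\mathbb P\{\Delta_n\le tb_n\}\le\mathbb P\{\Lambda\le t\}<1.$$

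This includes the necessity claim in (i).

Conversely, suppose $\Lambda_n<t-5\eta$. Take an optimal pair, symmetric if $K=1$. Round each coordinate up to a multiple of $\eta$, and then add $\eta$. This produces one of finitely many positive pairs $(t_-,t_+)$ with sum below $t$. Apply Proposition 3.2 to each of them, with $k_\pm=\lfloor t_\pm b_n\rfloor$. Letting $\eta\downarrow0$ gives $\liminf_n\mathbb P\{\Delta_n\le tb_n\}\ge\mathbb P\{\Lambda<t\}$, which proves (ii). ∎

### 3.4 Trimming a Fixed Fraction

When the deleted fraction does not vanish, the expansion (2.1) is unavailable. We instead count zeros of the limiting gradient function.

*Proof of Theorem 1.2.* Suppose there are counterexamples to the first claim with $\epsilon\to0$. Their sample sizes tend to infinity. Along a subsequence, their empirical measures converge to a mixture law $P$ whose mixing distribution $G_0$ has at most $K$ atoms.

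Let $l<r$ be the $\alpha$ and $1-\alpha$ quantiles of $P$. The measures $F_S$ converge to the restriction of $P$ to $[l,r]$. Eventually they and their fits are supported in $[l-1,r+1]$. Along a further subsequence the fits converge to some $G\ne0$. Their gradient functions then converge, locally uniformly on $\mathbb C$, to

$$D=\phi_1*h,\qquad h=\mathbf 1_{[l,r]}\,p_0/p_G-1.$$

We claim that $\{p_0>p_G\}$ has at most $K$ connected components. Otherwise $p_0-p_G-\eta$ would have at least $2K+2$ zeros for small $\eta>0$. But this function is the convolution of $\phi_1$ with $G_0-G-\eta\,dx$, a measure that is nonpositive away from at most $K$ points. Lemma 2.2 allows at most $2K$ zeros.

Hence $\{h>0\}=[l,r]\cap\{p_0>p_G\}$ is a union of at most $K$ intervals. A second application of Lemma 2.2 shows that $D$ has at most $2K$ real zeros, counted with multiplicity. By Hurwitz's theorem, the sample gradient functions eventually have at most $2K$ zeros in $[l-1,r+1]$. Each atom is a zero of multiplicity at least two, which is a contradiction.

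For the last claim, small $\alpha$ and $\epsilon$ make $F_S$ weakly close to $P$. By Lemma 2.1 its fit is close to $G_0$, and so has at least $K$ atoms. ∎

## 4 Deletion in Every Dimension

This section proves Theorems 1.3 and 1.4. The kernel is Gaussian, and $\mathcal C_s=\{a:\operatorname{dist}(a,\mathcal C)\le s\}$.

### 4.1 A Constructive Deletion Rule

Lemma 3.1 is no longer available. We delete a thin tail to control distant parameters, and we thin the rest of the sample so as to subtract a multiple of $Q$ from $Z_n$.

**Proposition 4.1.** *Fix $s,\eta>0$ and $t\ge0$. There is a random set $R$ such that, with high probability,*

$$|R|\le Ct\sqrt n+\sqrt n\,e^{-(s-o(1))\sqrt{\log n}},$$

*and deleting $R$ recovers the order if $Z_n\le(t-\eta)Q$ on $\mathcal C_s$.*

*Proof.* Choose $U$ with $\mathbb P\{\mathcal N(0,1)>U-s\}=n^{-1/2}\log n$, so that $U\sim\sqrt{\log n}$. For fixed $0\le s'<s$,

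$$\int_{x\notin\mathcal C_U}(1+|x|)^2\sup_{a\in\mathcal C_{s'}}f_a(x)\,dx\le U^Ce^{-(U-s')^2/2}\le n^{-1/2}e^{-(s-s'-o(1))\sqrt{\log n}}.\tag{4.1}$$

Let $R_1=\{i:X_i\notin\mathcal C_U\}$. The polynomial $\widetilde Q$ has leading term $|x|^{2K}$, so $g=\widetilde Q+C$ is positive for large $C$. Put each index outside $R_1$ into $R_2$ independently, with probability $tg(X_i)/\sqrt n$. This is below one for large $n$. Let $R=R_1\cup R_2$.

A mean and variance calculation gives $\sqrt nF_{R_2}h\to tP[gh]$ in probability whenever $|h|\le Ce^{C|x|}$. Together with (4.1) at $s'=0$, this proves the bound on $|R|$. It also gives $\rho_R=O_{\mathbb P}(n^{-1/2})$, so $\hat p/p_0=1+O_{\mathbb P}(\sqrt{\log n/n})$ on the sample.

The convergence of $\sqrt nF_{R_2}q_a$ holds in $C^2(\mathcal C_s)$, because the third derivatives are bounded in probability. Since $P[ge_a]=Q(a)$ by (2.2), Lemma 2.3 gives

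$$\sqrt nD_R(a)=Z_n(a)-tQ(a)-\sqrt nF_{R_1}[f_a/\hat p]+o_{\mathbb P}(1)\quad\text{in }C^2(\mathcal C_s).$$

The function $\sqrt nF_{R_1}[f_a/\hat p]$ is nonnegative. By (4.1), it is $o_{\mathbb P}(1)$ in $C^2(\mathcal C_{s/2})$. Lemma 2.5, with $z=Z_n-tQ$, shows that $D_R<0$ on $\mathcal C_s$ except at the $\theta_j$.

For $a\notin\mathcal C_s$, let $y$ be its nearest point in $\mathcal C$. Put $\omega=(a-y)/|a-y|$ and $a_0=y+s\omega$. Every retained point satisfies $\omega\cdot(x-y)\le U$. The complementary half-space has $P_{a_0}$-probability $n^{-1/2}\log n$. Lemma 2.6 therefore gives $D_R(a)<0$, simultaneously for all such $a$. ∎

*Proof of Theorem 1.3(i).* Taking $s=1$ and $t$ large in Proposition 4.1 gives $\Delta_n=O_{\mathbb P}(\sqrt n)$.

Fix $0<s'<s<s''$, and put $k=\sqrt ne^{-s\sqrt{\log n}}$. Proposition 4.1 with $t=0$, followed by Lemma 2.4, gives

$$\liminf_n\mathbb P\{\Delta_n\le k\}\ge\mathbb P\Big\{\sup_{\mathcal C_{s''}}Z/Q<0\Big\}=\mathbb P\{\Gamma\ge s''\}.$$

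For the reverse bound, choose $\eta>0$ with $(1+\eta)s'<s$, and put $V=(1+\eta)\sqrt{\log n}$. Uniformly over $|R|\le k$,

$$F_Re^{s'|x|}\le\frac kne^{s'V}+F_n[e^{s'|x|}\mathbf 1_{\{|x|>V\}}]=o_{\mathbb P}(n^{-1/2}),$$

since the last summand has mean $n^{-(1+\eta)^2/2+o(1)}$. For $a\in\mathcal C_{s'}$, both $q_a$ and $|\Pi q_a|$ are at most $Ce^{s'|x|}$. Lemma 2.3 then gives $\sqrt nD_R=Z_n+o_{\mathbb P}(1)$ on $\mathcal C_{s'}$. Hence

$$\limsup_n\mathbb P\{\Delta_n\le k\}\le\mathbb P\Big\{\sup_{\mathcal C_{s'}}Z\le0\Big\}=\mathbb P\{\Gamma\ge s'\}.$$

These bounds and $\Delta_n=O_{\mathbb P}(\sqrt n)$ prove the convergence.

It remains to show that $\Gamma<\infty$. From $P[|x|^2q_a]\ge|a|^2$ we get $\|q_a\|_{L^2(P)}\ge c|a|^2$. Elements of $\mathcal T$ grow at most linearly, so $\|\Pi q_a\|_{L^2(P)}\le C(1+|a|)$. Testing against bounded functions now shows that $e_a/\|e_a\|_{L^2(P)}\to0$ weakly as $|a|\to\infty$. For every $N$, there are therefore $N$ values of $Z$ with arbitrarily small correlations. Thus $\mathbb P\{Z\le0\text{ everywhere}\}\le2^{-N}$. ∎

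### 4.2 Divergence Below the Threshold

Put $J=(\log n)^{d/2}$ and $L_S(G)=\sum_{i\in S}\log(p_G/p_0)(X_i)$, and write $L_n$ when nothing is deleted. We use two results of [Ano26], each holding with high probability.

- By their Proposition 3.4, for a sequence of positive integers $N\le J$, every $G$ with at most $N$ atoms satisfies $L_n(G)\le CN\log\log n$.
- By their Proposition 3.2 and its proof, for fixed $\delta>0$ there is a random $G^\circ$ with $L_n(G^\circ)\ge c_\delta J$ and $\max_i|(p_{G^\circ}/p_0)(X_i)-1|\le n^{-1/2+\delta/2}$. In their notation the latter quantity is $\max_i|u_i|=O_{\mathbb P}(Jn^{-1/2+CA_*})$, and the constant $A_*$ may be taken arbitrarily small.

We must show that deleting $n^{1/2-\delta}$ points cannot appreciably raise the likelihood of a sparse competitor.

*Proof of Theorem 1.3(ii).* With high probability the sample lies in $B(0,M)$, where $M=C\sqrt{\log n}$. Let $\mathcal G$ consist of the probability measures on this ball with at most $J+K$ atoms. Write $H(G)=\|\sqrt{p_G}-\sqrt{p_0}\|_2$. We first prove two estimates on $\mathcal G$.

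Round the locations of $G$ to $n^{-3}\mathbb Z^d$, and round its weights up to multiples of $n^{-3}$. There are $e^{O(J\log n)}$ possible outcomes $G'$. They satisfy $L_n(G)\le L_n(G')+1$ and $\int\sqrt{p_{G'}p_0}\le1-H(G)^2/2+1/n$. Markov's inequality for $e^{L_n(G')/2}$ and a union bound give, with high probability,

$$L_n(G)\le CJ\log n-nH(G)^2,\qquad G\in\mathcal G.\tag{4.2}$$

Next, for a fixed polynomial $g$, choose a polynomial $\widetilde g$ with $P_a\widetilde g=g(a)$. Cauchy–Schwarz gives

$$\Big|\int g\,d(G-G_0)\Big|=\Big|\int\widetilde g\,(p_G-p_0)\Big|\le(\log n)^CH(G).$$

Let $V_j$ be the Voronoi cell of $\mu_j$. Consider the functions $\mathbf 1_{V_j}$, $(a-\mu_j)\mathbf 1_{V_j}$ and $|a-\mu_j|^2\mathbf 1_{V_j}$. Each is within $CQ$ of a polynomial of degree less than $2K$, namely one with the same values and gradients at the true atoms. Since $\int Q\,dG_0=0$, the bound $(\log n)^CH(G)$ holds for these functions as well. Now integrate

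$$f_a(x)\ge f_{\mu_j}(x)\{1+(a-\mu_j)\cdot(x-\mu_j)-|a-\mu_j|^2/2\}$$

over $V_j$ with respect to $G$, and sum over $j$. This gives

$$p_G/p_0\ge1-(\log n)^CH(G)\quad\text{on }B(0,M).\tag{4.3}$$

Put $h=n^{-1/2+\delta/2}$, and let $|R|\le n^{1/2-\delta}$. By (4.3), $L_S(G)\le L_n(G)+o(1)$ whenever $G\in\mathcal G$ and $H(G)\le h$. By (4.2), it follows that $L_S(G)<0$ when $H(G)=h$.

Let $\widehat G$ be an NPMLE of the retained sample. We may assume that it has at most $J$ atoms. The segment from $G_0$ to $\widehat G$ lies in $\mathcal G$, and $L_S\ge0$ on it by concavity. The segment thus never meets $\{H=h\}$, so $H(\widehat G)<h$. Consequently

$$L_n(\widehat G)\ge L_S(\widehat G)-o(1)\ge L_S(G^\circ)-o(1)\ge c_\delta J-o(1).$$

Apply the sparse likelihood bound with $N=\lfloor cJ/\log\log n\rfloor$ and $c$ small. It shows that $\widehat G$ has more than $N$ atoms. ∎

### 4.3 Failure of Trimming in the Plane

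Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero. Let $G_0$ be uniform on the six points $\epsilon\omega_l$ and $2\epsilon\omega_l$, and put $\bar q_t=\frac13\sum_lq_{\epsilon t\omega_l}$. The three points $-\epsilon\omega_l/2$ are interior to $\mathcal C$. The next lemma shows that the sign in Lemma 3.1 is reversed there.

**Lemma 4.2.** *For small fixed $\epsilon>0$, we have $\Pi\bar q_{-1/2}(x)\ge c|x|-C$.*

*Proof.* For $\mathbf c\in\mathbb R^4$, define a functional on functions of $t$ by

$$\mathcal L_{\mathbf c}g=c_1g(1)+c_2g'(1)+c_3g(2)+c_4g'(2).$$

The projection $\Pi\bar q_{-1/2}$ is invariant under the symmetries of the triangle. It therefore equals $\mathcal L_{\mathbf c(\epsilon)}\bar q$ for some $\mathbf c(\epsilon)$. We determine the sign of $c_4(\epsilon)$.

The Hermite expansion gives

$$\bar q_t=\frac{\phi_2}{p_0}\sum_{m\ge0}(\epsilon t)^m\psi_m,\qquad \psi_m(x)=\frac1{3\,m!}\sum_l\mathrm{He}_m(\omega_l\cdot x).$$

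The $\psi_m$ are orthogonal in $L^2(\phi_2)$, with squared norms $\{1+2(-1/2)^m\}/(3\,m!)$. Thus $\psi_1=0$, and the others are nonzero.

Let $\mathcal V=\operatorname{span}\{1,t^2,t^3,t^4\}$. Since $(t-1)^2(t-2)^2\notin\mathcal V$, an element of $\mathcal V$ is determined by its values and derivatives at $1$ and $2$. So there is a unique $\mathbf c^*$ with $\mathcal L_{\mathbf c^*}g=g(-1/2)$ on $\mathcal V$. Taking

$$g(t)=(t-1)^2(t-2)(5t+2)=5t^4-18t^3+17t^2-4$$

gives $12c_4^*=45/16$. Hence $c_4^*>0$.

Jensen's inequality gives $\phi_2/p_0\le e^{2\epsilon^2}$, so $\|\bar q_{-1/2}-\mathcal L_{\mathbf c^*}\bar q\|_{L^2(P)}=O(\epsilon^5)$. Applying $\Pi$ gives $\|\mathcal L_{\mathbf c(\epsilon)-\mathbf c^*}\bar q\|_{L^2(P)}=O(\epsilon^5)$. Taking the $L^2(P)$ inner product with $\psi_m$ shows that

$$\mathcal L_{\mathbf c(\epsilon)-\mathbf c^*}t^m=O(\epsilon^{5-m}),\qquad m=0,2,3,4.$$

Hence $\mathbf c(\epsilon)\to\mathbf c^*$. Fix $\epsilon$ with $c_4(\epsilon)>0$.

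The functions $\bar q_1$ and $\bar q_2$ are bounded. So is $\partial_t\bar q_t|_{t=1}$, because the inner atoms are interior to $\mathcal C$. Finally,

$$\partial_t\bar q_t|_{t=2}=\frac\epsilon3\sum_l(\omega_l\cdot x-2\epsilon)q_{2\epsilon\omega_l}(x),\qquad q_{2\epsilon\omega_l}(x)\asymp e^{2\epsilon(\omega_l\cdot x-\max_j\omega_j\cdot x)}.$$

Each summand is bounded below. Since $\max_j\omega_j\cdot x\ge|x|/2$, one of them is at least $c|x|-C$. ∎

*Proof of Theorem 1.4.* Let $\bar D_R$ and $\bar Z_n$ be the averages of $D_R$ and $Z_n$ over the three points $-\epsilon\omega_l/2$. The function $\bar q_{-1/2}$ is bounded and its projection is not. So $\bar Z_n$ has a nondegenerate centered normal limit.

For $d>2$, embed $G_0$ in the first two coordinates. The additional basis elements of $\mathcal T$ are orthogonal to all functions of those coordinates, so $\Pi\bar q_{-1/2}$ is unchanged. In every dimension it is therefore bounded below. If $|R|\le t\sqrt n$, then $\rho_R=O_{\mathbb P}(\sqrt{\log n/n})$, and $\hat p/p_0=1+o_{\mathbb P}(1)$ on the sample. Lemma 2.3 gives

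$$\sqrt n\,\bar D_R\ge\bar Z_n-Ct-o_{\mathbb P}(1)$$

uniformly in $R$. The first claim follows from Lemma 2.3(c).

Now let $d=2$ and $|R|\le k=o(n)$. The three test points are interior to $\mathcal C$, so $f_a/\hat p\le C$ at each of them. Absorbing part of the error in (2.1), we obtain

$$\sqrt n\,\bar D_R\ge\bar Z_n-o_{\mathbb P}(1)+\sqrt nF_R(c|x|-C).$$

With $M=C/c$, the last term is nonnegative when all deleted points lie outside $B(0,M)$. Thus $\bar D_R>0$ for all such $R$ with probability at least $1/2-o(1)$. ∎

## 5 Poisson Mixture Analogue

This section proves Theorem 1.5. The interval $[0,\mu_K]$ takes the place of $\mathcal C$. It has positive length even when $K=1$, so that case needs no separate treatment.

Write $\Pi q_a=\sum_j\{\alpha_j(a)+\beta_j(a)(x/\mu_j-1)\}q_{\mu_j}$, and put $v=-\beta_K/(\pi_K\mu_K)$. As in (3.1),

$$\Pi q_a(x)=-v(a)x+O(1).\tag{5.1}$$

Also $q_a\le C$ for $a\in[0,\mu_K]$, so this is the function $v$ of the introduction.

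**Lemma 5.1.** *We have $v\ge cQ$ on $[0,\mu_K]$.*

*Proof.* Here $\beta_K(a)=e^{-a}\sum_xh(x)a^x/x!$ for a nonzero $h\in\mathcal T$. The sign of $h(x)$ is that of a function $\chi(x)=\sum_j(c_j+c_j'x)\mu_j^x$, which has at most $2K-1$ real zeros. Apply Lemma 2.2 in the variable $\log a$. It bounds the number of positive zeros of $\beta_K$, with multiplicity, by the number of positive zeros of $\chi$.

The identities $\beta_K(\mu_j)=0$ and $\beta_K'(\mu_j)=\mathbf 1_{\{j=K\}}$ supply $2K-1$ positive zeros. So $\beta_K$ has no others, and all real zeros of $\chi$ are positive. In particular $\beta_K(0)=h(0)\ne0$. Therefore $\beta_K(a)/\{(a-\mu_K)\prod_{j<K}(a-\mu_j)^2\}$ is continuous and positive on $[0,\infty)$. ∎

Put $\tau=k/n$ and $u=\log(1/\tau)/\log\log(1/\tau)$. Since $-\log P\{X>x\}\sim x\log x$, we have $P\{X>yu\}=\tau^{y+o(1)}$. Hence (3.2) and (3.3) hold for the upper tail. When $k\asymp b_n^{\rm Pois}$, we have $u\sim\sqrt n/b_n^{\rm Pois}$. So (3.4) holds with $m=1$ and with $b_n^{\rm Pois}$ in place of $b_n$.

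**Proposition 5.2.** *(a) Let $b_n^{\rm Pois}\lesssim k=o(n)$, and fix $\eta\in(0,1)$. With high probability, if $Z_n\le(1-\eta)(ku/\sqrt n)v$ on $[0,\mu_K]$, then deleting the $k$ largest observations recovers the order.*

*(b) Fix $t<\infty$. Uniformly over sets with $|R|\le tb_n^{\rm Pois}$ that leave an NPMLE with at most $K$ atoms, $Z_n\le tv+o_{\mathbb P}(1)$ on $[0,\mu_K]$.*

*Proof.* For (a), we check the estimates used in Steps 1–3 of Proposition 3.2. Again $\rho=O_{\mathbb P}(\tau u)$, and $\hat p/p_0=1+O_{\mathbb P}(\tau u^2)$ on $[0,2u]$.

For Step 1, let $U$ be the least integer with $P\{X>U\}\le\tau/2$. Then $U\sim u$, and with high probability all counts above $U$ are deleted. The inequality $p_0(U+1)\ge\mu_1p_0(U)/(U+1)$ gives $P\{X>U\}\ge c\tau/U$. For $a_0=\mu_K+1$ we have $q_{a_0}(x)\ge c(a_0/\mu_K)^x$. Hence $P_{a_0}\{X>U\}\ge\tau e^{cu}\gg\tau u^2$. Lemma 2.6 gives $D<0$ on $[\mu_K+1,\infty)$.

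For Step 2, if $0<a\le\mu_K+1$ and $x\ge u/2$, then

$$\partial_a^2f_a(x)=\frac{(x-a)^2-x}{a^2}f_a(x)\ge cu^2f_a(x).$$

Thus $B$ is convex on this interval. If also $a\ge\mu_K-1/u$ and $x\le2u$, then $f_a(x)/\hat p(x)\ge c(a/\mu_K)^x\ge c'$. So $B''\ge c\tau u^2$ on $[\mu_K-1/u,\mu_K+1]$. These are the two properties of $B$ used in Step 2. That argument gives $D<0$ on $[\mu_K-\delta,\mu_K+1]\setminus\{\theta_K\}$ for small fixed $\delta$.

For Step 3, take $E=[0,\mu_K-\delta]$. For $a\in E$, the function $f_a/\hat p$ and its first two $a$-derivatives are bounded by $C(1+x)^2r^x$, with $r<1$. Hence $\|B\|_{C^2(E)}\le C\tau$. By (2.1) and (5.1),

$$\frac D{\tau u}=\frac{Z_n}{\sqrt n\,\tau u}-v+o_{\mathbb P}(1)\quad\text{in }C^2(E).$$

Lemmas 5.1 and 2.5 complete the proof of (a).

For (b), (3.3) gives $\sqrt nF_Rx\le t+o_{\mathbb P}(1)$. Thus $\rho_R=O_{\mathbb P}(n^{-1/2})$, and $B_R\le C|R|/n=o(n^{-1/2})$ on $[0,\mu_K]$. Lemma 2.3 and (5.1) give $0\ge\sqrt nD_R\ge Z_n-tv-o_{\mathbb P}(1)$ there. ∎

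*Proof of Theorem 1.5.* Let $T_n$ be the least $t\ge0$ with $Z_n\le tv$ on $[0,\mu_K]$. Lemmas 5.1 and 2.4 give $T_n\to T^{\rm Pois}$ in distribution. The argument with $W$ in the proof of Theorem 1.1 shows that $\mathbb P\{T^{\rm Pois}=t\}=0$ and $0<\mathbb P\{T^{\rm Pois}\le t\}<1$ for $t>0$.

If $k/b_n^{\rm Pois}\to\infty$, Proposition 5.2(a) gives recovery with high probability. If $k/b_n^{\rm Pois}\to t\in(0,\infty)$, the two parts of the proposition give

$$\mathbb P\{T^{\rm Pois}<t\}\le\liminf_n\mathbb P\{\text{trimming recovers the order}\}\le\limsup_n\mathbb P\{\Delta_n\le k\}\le\mathbb P\{T^{\rm Pois}\le t\}.$$

Recovery implies $\Delta_n\le k$, so both probabilities converge to $\mathbb P\{T^{\rm Pois}\le t\}$. This limit is below one for every $t$. Hence recovery with high probability requires $k/b_n^{\rm Pois}\to\infty$. ∎
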